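\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}_\lambda}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\Large\textbf{Minimax estimation of conditional probability tensor\\ decompositions without oracle labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank conditional probability tensor describes $M$ categorical responses by a mixture of products of multinomial logistic regressions. Molstad and Zhang bounded the error of a group lasso estimator that is given the latent mixture labels. They conjectured that their penalized EM algorithm, which is not given the labels, attains the rate $\sqrt{sM\log p/n}$ when $s$ of the $p$ predictors are relevant. In this article, we prove the faster rate $\sqrt{s\{M+\log(ep/s)\}/n}$ for a suitably started algorithm, under a restricted eigenvalue condition on the Fisher information. Neither sample splitting across iterations nor a large signal-to-noise ratio is needed. For Gaussian predictors and any fixed positive separation between components, we verify the condition uniformly in $M$, construct a starting value from the data, and prove a matching lower bound. This determines the minimax rate whenever that rate is below a constant. If a bounded, unknown set of responses separates the components, the rate is attained in polynomial time under a polynomial sample size condition.
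\end{abstract}

\section{Introduction}

We study how accurately the joint distribution of $M$ categorical responses can be estimated as a function of a predictor $X\in\mathbb R^p$ when both $M$ and $p$ are large. Let $Y_m$ take values in $[c_m]=\{1,\dots,c_m\}$ and put $C=\sum_{m=1}^Mc_m$. \citet{MZ} model the conditional probability tensor by
\begin{equation}\label{model}
\Pr(Y_1=j_1,\dots,Y_M=j_M\mid X=x)=\sum_{r=1}^R\delta_r\prod_{m=1}^M\frac{\exp(\beta_{mrj_m}^\top x)}{\sum_{j=1}^{c_m}\exp(\beta_{mrj}^\top x)}.
\end{equation}
This is a mixture over a latent state $Z\in[R]$. They fit it by an EM algorithm with a group lasso penalty.

Their main statistical result, Theorem 4, bounds the Frobenius error of the coefficients by a multiple of
\begin{equation}\label{old}
\kappa^{-1}\big(\sqrt{sC/n}+\sqrt{sM\log p/n}\,\big),
\end{equation}
where $s$ is the number of relevant predictors and $\kappa$ is a restricted eigenvalue. That theorem concerns an estimator that is given every latent state, and its sample size condition forces $n>psM\log p$ (see Section \ref{sec:theory}). For the EM algorithm itself, they conjecture the rate $\sqrt{sM\log p/n}$ when $R$ and the $c_m$ are bounded. We prove this conjecture with the product $M\log p$ replaced by the sum $M+\log(ep/s)$, and we show that the sum is optimal.

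We first review the closest results. Without latent states, additive rates of this form are known for group-sparse linear regression \citep{Lounici} and multinomial logistic regression \citep{AGL}. \citet{BLT} obtained the refinement from $\log p$ to $\log(ep/s)$ for the lasso. For mixtures, \citet{Stadler} analyze a global penalized likelihood maximizer. Finite-sample analyses of EM iterates were given by \citet{BWY}, \citet{YC} and \citet{CMZ}. Nearest to our problem is \citet{WZM}, who treat group lasso EM without sample splitting. Their main theorem gives the rate $\log n\sqrt{s\log p/n}$ for two Gaussian linear regressions, assuming a sufficiently large signal-to-noise ratio and a good starting value. They also give a multivariate linear extension.

For discrete responses, \citet{LZB} estimate the regression function of a logistic mixture with one binary response, with bounds that grow exponentially in the predictor dimension. \citet{Khalili} study feature selection in overspecified mixtures with fixed $p$. We know of no earlier error bound for the coefficients in \eqref{model} with unobserved states and growing $M$ and $p$.

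This article makes three contributions. First, we bound the error of the iterates of the Molstad--Zhang algorithm, including its inexact M-step, for any fixed $R$ and for random or fixed designs (Theorem \ref{thm:local}). The main difficulty is that the residual of an observation from a component that did not generate it can have a mean of size $\sqrt M$. We split each residual into a sub-Gaussian part and a part controlled by the posterior probability of that component. This gives an expansion of the likelihood with constants free of $M$.

Second, for Gaussian predictors and separated components, we remove both the eigenvalue assumption and the assumption of a good starting value (Proposition \ref{prop:info} and Theorem \ref{thm:global}). The separation may be far too weak for the latent states to be recovered.

Third, we prove a matching lower bound that holds even for estimators given the latent states (Theorem \ref{thm:lower}). Hiding the states therefore costs only a constant factor. All proofs are in the Supplementary Material that follows the article.

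\section{Model}

\subsection{Finite mixture of regressions model}

Encode $(Y_1,\dots,Y_M)$ as a vector $y\in\{0,1\}^C$ of $M$ indicator blocks. Let $\beta_{mr}\in\mathbb R^{p\times c_m}$ have columns $\beta_{mrj}$, and put $B_r=(\beta_{1r},\dots,\beta_{Mr})$ and $B=(B_1,\dots,B_R)\in\mathbb R^{p\times RC}$. Define
$$A_0(\alpha)=\log\sum_re^{\alpha_r},\qquad A(\eta)=\sum_m\log\sum_je^{\eta_{mj}},$$
and write $\delta_r=\exp\{\alpha_r-A_0(\alpha)\}$. The parameter $\theta=(\alpha,B)$ ranges over the linear space $\Theta$ on which $\alpha$ and each row of each $\beta_{mr}$ sum to zero. Given $X=x$, the log-probability of $(Z=r,y)$ is
$$\ell_r(\theta;x,y)=\alpha_r-A_0(\alpha)+\ip{y}{B_r^\top x}-A(B_r^\top x).$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. For $\Delta=(a,D)\in\Theta$, put $\|\Delta\|_{1,2}=\|a\|+\sum_{j=1}^p\|D_{j,:}\|$. We write $\dist(\theta,\theta')$ for the minimum of $\|\theta-\theta'\|$ over relabelings of the states.

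\subsection{Separation of the latent states}

Call $\theta$ \emph{$\gamma$-separated} if there are disjoint sets $G_1,\dots,G_{2R-1}\subset[M]$ such that
\begin{equation}\label{sep}
\sum_{m\in G_l}\|\beta_{mr}-\beta_{mr'}\|^2\ge\gamma^2\qquad\text{for all }l\text{ and all }r\ne r'.
\end{equation}
For example, $2R-1$ responses may distinguish the states while all others carry no information about them. Alternatively, every response may differ between states by an amount of order $M^{-1/2}$. Condition \eqref{sep} is a regression version of the requirement of $2R-1$ separating variables for mixtures of product distributions without predictors \citep{TMM,Gordon}.

\section{Penalized maximum likelihood estimation}\label{sec:alg}

Given observations $\{(x_i,y_i)\}_{i=1}^n$, the criterion is $F(\theta)=L(\theta)+\cG(B)$, where
$$L(\theta)=-\frac1n\sum_{i=1}^n\log\sum_{r=1}^Re^{\ell_r(\theta;x_i,y_i)},\qquad \cG(B)=\lambda\sum_{j=1}^p\|B_{j,:}\|.$$
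We analyze Algorithm 1 of \citet{MZ} with step sizes $1/w_j$, where $w_j=\max(1,n^{-1}\sum_ix_{ij}^2)$. Starting from $\theta^{(0)}\in\Theta$, it repeats the following steps with the same data and the same $\lambda$.
\begin{enumerate}
\item \emph{E-step.} Compute the posterior probabilities $\pi_{ir}\propto\exp\{\ell_r(\theta^{(t)};x_i,y_i)\}$ and put $Q(\theta)=-n^{-1}\sum_{i,r}\pi_{ir}\ell_r(\theta;x_i,y_i)$.
\item \emph{M-step.} Set $\delta_r=n^{-1}\sum_i\pi_{ir}$. Visit each row of $B$ once, in a fresh uniformly random order. At row $j$, let $g_j$ be the gradient of $Q$ in that row at the current matrix. Replace $B_{j,:}$ by
$$\Big(1-\frac{\lambda}{w_j\|u\|}\Big)_+u,\qquad u=B_{j,:}-g_j/w_j.$$
\end{enumerate}
These updates stay in $\Theta$. Our results also hold for the exact M-step, which minimizes $Q+\cG$ over $\Theta$.

\section{Statistical analysis of the penalized EM algorithm}\label{sec:theory}

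We treat $R\ge2$ as fixed and known. The letters $K$ and $k$ denote large and small positive constants that may change between occurrences. They never depend on $n$, $p$, $s$ or $M$. Let $\theta^*$ be the true parameter, and define
$$\lambda_0=\sqrt{\frac{C+\log(ep/s)}{n}},\qquad \cI(\Delta)=\E\,\nabla^2L(\theta^*)[\Delta,\Delta].$$
Thus $\cI$ is the Fisher information of the observed data, per observation. We use the following assumptions.
\begin{itemize}
\item[] \textbf{A1. (Data generating process)} The triples $(x_i,Z_i,y_i)$ are independent and follow the model with parameter $\theta^*\in\Theta$. The matrix $B^*$ has at most $s$ nonzero rows, where $1\le s\le p$.
\item[] \textbf{A2. (Design)} For a constant $\sigma\ge1$, one of the following holds for all $u\in\mathbb R^p$.

(a) The $x_i$ are identically distributed and sub-Gaussian, with $\|u^\top x_i\|_{\psi_2}\le\sigma\|u\|$.

(b) The $x_i$ are fixed, $\max_{i,j}|x_{ij}|\le\sigma$, and $n^{-1}\sum_i(u^\top x_i)^2\le\sigma^2\|u\|^2+\lambda\|u\|_1^2$.
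\item[] \textbf{A3. (Restricted eigenvalue condition)} For some $\kappa\in(0,1]$ and all $\Delta\in\Theta$,
$$\cI(\Delta)\ge\kappa\|\Delta\|^2-\tau\|\Delta\|_{1,2}^2,$$
where $\tau=\lambda^2/\kappa^2$ in case (a) and $\tau=\lambda$ in case (b).
\end{itemize}
Put $\rho=\kappa\lambda^2/\tau$, so that $\rho=\kappa^3$ in case (a) and $\rho=\kappa\lambda$ in case (b). Our first result depends on two further conditions, \textbf{C1} and \textbf{C2}, which are stated after it.

\begin{theorem}\label{thm:local}
There are constants $K_1,k_1,K,k$, depending only on $R$ and $\sigma$, with the following property. Suppose \textbf{A1}--\textbf{A3} and \textbf{C1} hold and $\lambda\ge K_1\lambda_0$. On an event of probability at least $1-Ke^{-kn\lambda^2}$ determined by the sample, for every starting value satisfying \textbf{C2} and every $t\ge0$,
$$\sup_{t'\ge t}\|\theta^{(t')}-\theta^*\|\le\frac{19\sqrt s\,\lambda}{\kappa}$$
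with probability at least $1-ne^{-k\kappa t}$ over the row orders.
\end{theorem}
\begin{itemize}
\item[] \textbf{C1. (Sample size)} $s\lambda^2\le k_1\kappa\rho$.
\item[] \textbf{C2. (Starting value)} $\|\theta^{(0)}-\theta^*\|^2+\lambda\|\theta^{(0)}-\theta^*\|_{1,2}\le k_1\rho$.
\end{itemize}

With $\lambda=K_1\lambda_0$, the error after $O(\kappa^{-1}\log n)$ iterations is at most a multiple of
$$\kappa^{-1}\big(\sqrt{sC/n}+\sqrt{s\log(ep/s)/n}\,\big).$$
The factor $M$ in the second term of \eqref{old} has disappeared. If $s$ is unknown, one may use $\log(ep)$ in the choice of $\lambda$.

The sample size condition also improves. The condition in \citet{MZ} implies $\max_i\|x_i\|\lambda\sqrt{54s}<2\kappa$ for their $\lambda$ and $\kappa$. Their standardization gives $\max_i\|x_i\|^2\ge p$ and $\kappa\le1/2$, so $n>psM\log p$. For $\kappa$ of constant order, \textbf{C1} asks for $n\gtrsim s\{C+\log(ep/s)\}$ in case (a), and for one more factor of $s$ in case (b). Both allow $p\gg n$.

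Our $\kappa$ refers to the observed data, whereas that of \citet{MZ} refers to the complete data. Some such change is unavoidable. Suppose two equally likely states differ only in one binary response, where their coefficients are opposite. That response is then a fair coin, and its coefficients cannot be estimated. We next show that separation rules this out, uniformly in $M$.
\begin{itemize}
\item[] \textbf{A4. (Separation)} The $x_i$ are $N_p(0,\Sigma)$, with $\Sigma$ unknown and its eigenvalues in $[\sigma^{-2},\sigma^2]$. For positive constants $\bar c,\nu,b,\gamma$, we have $c_m\le\bar c$, $\delta_r^*\ge\nu$ and $\|\beta_{mr}^*\|\le b$ for all $m,r$, and $\theta^*$ is $\gamma$-separated.
\end{itemize}
Under \textbf{A4}, constants may depend on $(R,\sigma,\bar c,\nu,b,\gamma)$. Any fixed $\gamma>0$ is allowed, and $\|B^*\|$ may grow like $\sqrt M$.

\begin{proposition}\label{prop:info}
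Under \textbf{A1} and \textbf{A4}, $\cI(\Delta)\ge k\|\Delta\|^2$ for all $\Delta\in\Theta$.
\end{proposition}

The next result assumes neither \textbf{A3} nor \textbf{C2}.

\begin{theorem}\label{thm:global}
Suppose \textbf{A1} and \textbf{A4} hold, $\lambda\ge K\lambda_0$ and $s\lambda^2\le k$.
\begin{itemize}
\item[(i)] There is a starting value, computed from $\{(x_i,y_i)\}_{i=1}^n$, $s$, $\lambda$ and the constants in \textbf{A4}, for which
$$\sup_{t\ge K\log n}\dist(\theta^{(t)},\theta^*)\le K\sqrt s\,\lambda$$
with probability at least $1-Ke^{-kn\lambda^2}-K/n$.
\item[(ii)] Suppose also that \eqref{sep} holds for unknown sets of total size at most $M_0$, and let the constants depend on $M_0$. If
$$n\ge K\{s\log(pn)\}^K+KsM\log(pn),$$
then such a starting value can be computed with $(np)^K$ real-number operations.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $M\ge2R-1$, $2\le s\le p$, $\nu\le1/R$ and $b\ge4R\gamma$. Fix $\Sigma$ and the $c_m$ as in \textbf{A4}. For every estimator $\hat\theta$, even one that uses $Z_1,\dots,Z_n$, there is a $\theta^*$ satisfying \textbf{A1} and \textbf{A4} such that
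$$\Pr\big\{\dist(\hat\theta,\theta^*)\ge k\min(1,\sqrt s\,\lambda_0)\big\}\ge1/2.$$
\end{theorem}

Since $2M\le C\le\bar cM$, Theorems \ref{thm:global} and \ref{thm:lower} show that the minimax rate is
$$\sqrt{\frac{s\{M+\log(ep/s)\}}{n}}$$
whenever this quantity is below a constant, whether or not the states are observed.

\section{Discussion}

The penalized EM algorithm attains the best rate available to any estimator that knows the latent states. The cost of selecting predictors is paid once for all $M$ responses, which is why the conjectured rate can be improved.

Some questions remain. We assume that $R$ is fixed and correctly specified, and our starting values require Gaussian predictors. The starting value in Theorem \ref{thm:global}(i) uses an exhaustive search. The one in part (ii) takes polynomial time, but its exponents are large and it is not intended for practical use. We do not determine the smallest sample size at which polynomial-time estimation is possible.

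\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}

We use Hoeffding's and Bernstein's inequalities and standard net arguments as in \citet{Vershynin}. The Hessians of $A_0$ and $A$ lie between $0$ and $I/2$. Their third derivatives have operator norm at most $8$. Indeed, on one block the third derivative in directions $u,v,w$ is a mixed central moment bounded by $8\|u_m\|\|v_m\|\|w_m\|$, and these bounds sum to at most $8\|u\|\|v\|\|w\|$.

If $f,f'$ are product distributions of $y$ with means $\mu,\mu'$, then
\begin{equation}\label{aff}
1-\TV(f,f')\le\sum_y\sqrt{f(y)f'(y)}\le\exp(-\|\mu-\mu'\|^2/8).
\end{equation}
This holds because the middle sum is a product of factors $1-\|\sqrt{\mu_m}-\sqrt{\mu_m'}\|^2/2\le1-\|\mu_m-\mu_m'\|^2/8$.

\section{A uniform expansion of the likelihood}\label{S1}

This section and the next assume \textbf{A1}--\textbf{A3}, \textbf{C1} with $k_1\le1$, and $\lambda\ge K_1\lambda_0$. They are also valid for $R=1$. Note that $\lambda,\tau,\rho\le1$. For $\Delta=(a,D)$, define
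\begin{align*}
\cE=\cE(\Delta)&=\cI(\Delta)+\lambda\|\Delta\|_{1,2},& N(\Delta)^2&=\|\Delta\|^2+\tau\|\Delta\|_{1,2}^2,\\
\|\Delta\|_n^2&=\|a\|^2+n^{-1}\textstyle\sum_i\|D^\top x_i\|^2,& \epsilon&=s\lambda^2/\kappa.
\end{align*}
We identify a matrix $D$ with $(0,D)$. Condition \textbf{C1} says that $\epsilon\le k_1\rho$. If $\cE\le\rho$, then $\tau\|\Delta\|_{1,2}^2\le(\kappa\cE/\rho)\lambda\|\Delta\|_{1,2}$, and \textbf{A3} gives
\begin{equation}\label{basic}
\kappa\|\Delta\|^2\le\cE,\qquad \tau\|\Delta\|_{1,2}^2\le\kappa\cE^2/\rho,\qquad N(\Delta)^2\le2\cE/\kappa.
\end{equation}

\begin{proposition}\label{prop:exp}
If $K_1$ is large enough and the constant $k_2\in(0,1)$ is small enough, the following hold with probability at least $1-Ke^{-kn\lambda^2}$. For all $\Delta$, $\|\Delta\|_n\le KN(\Delta)$. For all $\Delta$ with $\cE(\Delta)\le k_2\rho$, both
$$\ip{\nabla L(\theta^*+\Delta)}{\Delta}\qquad\text{and}\qquad2\{L(\theta^*+\Delta)-L(\theta^*)\}$$
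lie within $\cE(\Delta)/8+\epsilon$ of $\cI(\Delta)$.
\end{proposition}

We need three lemmas. For one observation $(x,Z,y)$, let $f_r$ and $\mu_r$ be the true mass function and mean of $y$ given $x$ and state $r$. Let $\pi_r$ be the true posterior probability of state $r$, and put $q_r=-\log\pi_r$.

\begin{lemma}\label{lem:split}
There are functions $e_r,b_r$ of $(x,Z,y)$ such that $y-\mu_r=e_r+b_r$ and $\|b_r\|^2\le8q_r$. Conditionally on $x$, they satisfy $\|\ip{e_r}{u}\|_{\psi_2}\le K\|u\|$ for all $u$.
\end{lemma}
\begin{proof}
Put $d_z=\|\mu_z-\mu_r\|$ and $\Omega=\{d_Z^2>8q_r\}$. Take
$$b_r=(\mu_Z-\mu_r)1_{\Omega^c},\qquad e_r=(y-\mu_Z)+(\mu_Z-\mu_r)1_\Omega.$$
Given $(x,Z)$, the blocks of $y-\mu_Z$ are independent and centered, so this vector is sub-Gaussian by Hoeffding's inequality. Markov's inequality, the bound $\pi_r\le\delta_r^*f_r/(\delta_z^*f_z)$ and \eqref{aff} give
$$\Pr(Z=z,\Omega\mid x)\le e^{d_z^2/16}\,\E(\sqrt{\pi_r}\,1_{Z=z}\mid x)\le e^{d_z^2/16}\sum_y\sqrt{f_zf_r}\le e^{-d_z^2/16}.$$
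Hence $\E\{\exp(d_Z^21_\Omega/16)\mid x\}\le R+1$, which controls the second term of $e_r$.
\end{proof}

Define $v_r=D_r^\top x$, $v=(a,v_1,\dots,v_R)$, $\zeta_r=\ip{e_r}{v_r}$ and $U(\Delta)=(v,\zeta_1,\dots,\zeta_R)$. The map $U$ is linear. The difference $\ell_r(\theta^*+\Delta)-\ell_r(\theta^*)$ equals
$$u_r(U)=\zeta_r+\ip{b_r}{v_r}+\psi_r(v),$$
where, with $\eta_r=B_r^{*\top}x$,
$$\psi_r(v)=a_r-A_0(\alpha^*+a)+A_0(\alpha^*)-A(\eta_r+v_r)+A(\eta_r)+\ip{\mu_r}{v_r}.$$
We have $\psi_r(0)=0$ and $\|\nabla\psi_r(0)\|\le2$, and the second and third derivatives of $\psi_r$ are bounded.

Now fix the observation, regard $U$ as a free variable, and put
$$g(U)=-\log\sum_re^{-q_r+u_r(U)}.$$
The two quantities in Proposition \ref{prop:exp} are the sample averages of $\Gamma\{U(\Delta)\}$ for $\Gamma(U)=\ip{\nabla g(U)}{U}$ and $\Gamma=2g$, respectively.

\begin{lemma}\label{lem:smooth}
On $\{\|U\|\le2\}$, the first three derivatives of $g$ have operator norm at most $K$. For all $U$ and either choice of $\Gamma$, $|\Gamma(U)|\le K\Lambda$, where $\Lambda=1+\|U\|+\|v\|^2$.
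\end{lemma}
\begin{proof}
On the ball, $u_r$ and its first three derivatives are bounded by $K(1+\sqrt{q_r})$. The first three derivatives of $e^{-q_r+u_r}$ are therefore bounded by
$$K(1+\sqrt{q_r})^3\exp\{-q_r+K(1+\sqrt{q_r})\}\le K.$$
Some state $r_0$ has $q_{r_0}\le\log R$, so $\sum_re^{-q_r+u_r}\ge k$ on the ball. This proves the first claim.

For any $U$, both $|u_r|$ and $|\ip{\nabla u_r}{U}|$ are at most $\sqrt{8q_r}\|v\|+K\Lambda\le q_r/2+K\Lambda$. Thus $g\le q_{r_0}-u_{r_0}\le K\Lambda$ and $-g\le\log R+\max_r(u_r-q_r)\le K\Lambda$. The numbers $\tilde\pi_r=e^{-q_r+u_r+g}$ sum to one, and
$$q_r=u_r+g-\log\tilde\pi_r\le q_r/2+K\Lambda-\log\tilde\pi_r.$$
It follows that $\sum_r\tilde\pi_rq_r\le K\Lambda+2\log R$. Finally, $|\ip{\nabla g}{U}|\le\sum_r\tilde\pi_r|\ip{\nabla u_r}{U}|\le K\Lambda$.
\end{proof}

Write $P_n$ for the sample average and $P$ for its expectation.

\begin{lemma}\label{lem:emp}
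Let $\phi$ be a $1$-Lipschitz function of $U$, possibly depending on the observation, with $\phi(0)=0$. Fix $k_0\in(0,1)$. If $K_1$ is large enough, then with probability at least $1-Ke^{-kn\lambda^2}$,
$$|(P_n-P)\phi\{U(\Delta)\}|\le k_0(\kappa\|\Delta\|^2+\lambda\|\Delta\|_{1,2}+\epsilon)\qquad\text{for all }\Delta.$$
Here $K_1$, $K$ and $k$ may depend on $k_0$.
\end{lemma}
\begin{proof}
Let $J(\Delta)=k_0(\kappa\|\Delta\|^2+\lambda\|\Delta\|_{1,2})$ and $S=\sup_\Delta[(P_n-P)\phi\{U(\Delta)\}-J(\Delta)]\ge0$. Let the $\varepsilon_i$ be independent random signs and the $\tilde\varepsilon_i$ independent vectors of random signs. Then
\begin{align*}
\E S&\le\E\sup_\Delta\Big[\frac2n\sum_i\varepsilon_i\phi_i\{U_i(\Delta)\}-J(\Delta)\Big]\\
&\le\E\sup_\Delta\Big[\frac{2\sqrt2}n\sum_i\ip{\tilde\varepsilon_i}{U_i(\Delta)}-J(\Delta)\Big].
\end{align*}
The first step is symmetrization. The second is the vector contraction argument of \citet{Maurer}, applied to one $i$ at a time with the data fixed. For any function $h$ of $\Delta$, Khintchine's inequality $\|u\|\le\sqrt2\,\E|\ip{\tilde\varepsilon}{u}|$ and the symmetry between $\Delta$ and $\Delta'$ give
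\begin{align*}
\E\sup_\Delta\{\varepsilon\phi(U)+h\}&\le\tfrac12\sup_{\Delta,\Delta'}\{\|U-U'\|+h+h'\}\\
&\le\tfrac12\E\sup_{\Delta,\Delta'}\{\sqrt2\ip{\tilde\varepsilon}{U-U'}+h+h'\}
=\E\sup_\Delta\{\sqrt2\ip{\tilde\varepsilon}{U}+h\},
\end{align*}
where primes denote evaluation at $\Delta'$.

Write $2\sqrt2\,n^{-1}\sum_i\ip{\tilde\varepsilon_i}{U_i(\Delta)}=\ip{\Xi_0}{a}+\sum_j\ip{\Xi_j}{D_{j,:}}$. Up to the factor $2\sqrt2$, $\Xi_0$ is an average of sign vectors and $\Xi_j$ is an average of $x_{ij}\xi_i$. The $r$th block of $\xi_i\in\mathbb R^{RC}$ is a sign vector plus an independent sign times $e_{ir}$. By Lemma \ref{lem:split}, $x_{ij}\ip{\xi_i}{u}$ is centered with sub-exponential norm at most $K\|u\|$. Bernstein's inequality and a $1/2$-net give
$$\Pr(\|\Xi_j\|>t)\le2\cdot5^{RC}\exp\{-kn\min(t^2,t)\},\qquad 0\le j\le p.$$
Maximize over each row separately and integrate this tail. Since $\min(t^2,t)$ is superadditive and $\lambda\le1$,
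$$\E S\le\frac1{4k_0\kappa}\sum_{j=0}^p\E(\|\Xi_j\|-k_0\lambda)_+^2\le\frac{Kp\,5^{RC}}{n\kappa}e^{-kn\lambda^2}.$$
Markov's inequality gives $\Pr(S>k_0\epsilon)\le K(p/s)5^{RC}e^{-kn\lambda^2}$. As $n\lambda^2\ge K_1^2\{C+\log(ep/s)\}$, this is at most $Ke^{-kn\lambda^2/2}$ for large $K_1$. Apply the same argument to $-\phi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
Fix a small $k_0$. We first show that, with the required probability,
\begin{equation}\label{quad}
\big|\|\Delta\|_n^2-\E\|\Delta\|_n^2\big|\le k_0\kappa N(\Delta)^2\qquad\text{for all }\Delta.
\end{equation}
In case (b) the left side is zero. In case (a), let $W=(P_n-P)xx^\top$ and $h=\min(p,\lceil1/\tau\rceil)$. Condition \textbf{C1} gives $h\ge s$, so $h\log(ep/h)\le2n\kappa^2/K_1^2$. Bernstein's inequality and a union bound over nets show that $|u^\top Wu'|\le k_0\kappa/2$ for all $h$-sparse unit vectors $u,u'$. The failure probability is at most $2e^{-kn\kappa^2}\le2e^{-kn\lambda^2}$.

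Split an arbitrary $u$ into blocks of $h$ coordinates in decreasing order of magnitude. The block norms sum to at most $\|u\|+\sqrt\tau\|u\|_1$, so $|u^\top Wu|\le k_0\kappa(\|u\|^2+\tau\|u\|_1^2)$. Summing over the columns of $D$ and using $\sum_l\|D_{:,l}\|_1^2\le\|D\|_{1,2}^2$ proves \eqref{quad}. With \textbf{A2}, we also obtain $\|\Delta\|_n\le KN(\Delta)$ in both cases.

Lemma \ref{lem:smooth} shows that $\Gamma$ differs from its second-order Taylor polynomial at zero by at most $K\|U\|^3$. This follows from Taylor's theorem for $\|U\|\le1$ and from the growth bound otherwise. The linear term is a multiple of the score and has mean zero. The quadratic term is $\nabla^2g(0)[U,U]$. Hence
$$|P\Gamma-\cI(\Delta)|\le KP\|U\|^3.$$

Define $\chi=\min\{1,(2-\|U\|)_+\}$ and $\varrho=(\|U\|-1)_++(\|v\|^2-1)_+$. The functions
$$\phi_1=\chi\Gamma,\qquad \phi_2=\varrho-\|v\|^2=(\|U\|-1)_+-\min(\|v\|^2,1)$$
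are $K$-Lipschitz and vanish at zero. Also $(1-\chi)\Lambda\le4\varrho\le8\|U\|^3$, so $|\Gamma-\phi_1|\le K\varrho$. Therefore
$$|P_n\Gamma-\cI(\Delta)|\le K\big\{|(P_n-P)\phi_1|+|(P_n-P)\phi_2|+|(P_n-P)\|v\|^2|+P\|U\|^3\big\}.$$

Lemma \ref{lem:split} gives $P\|U\|^3\le KP\|v\|^3$. In case (a), this is at most $K\|\Delta\|^3$, by Minkowski's inequality applied to the squared coordinates of $v$. In case (b), it is at most $K\|\Delta\|_{1,2}\|\Delta\|_n^2$. By \eqref{basic}, both bounds are at most $K\cE\sqrt{\cE/\rho}$.

Lemma \ref{lem:emp}, \eqref{quad} and \eqref{basic} now give
$$|P_n\Gamma-\cI(\Delta)|\le K(k_0+\sqrt{k_2})\cE+Kk_0\epsilon,$$
where this $K$ does not depend on $k_0$ or $k_2$. Choose both small.
\end{proof}

\section{Proof of Theorem \ref{thm:local}}

We track the objective value, as in the analysis of proximal methods under restricted curvature \citep{ANW,LW}. Work on the event of Proposition \ref{prop:exp}. In this section, expectations of iterates refer to the row orders only. For $\theta=\theta^*+\Delta$, put
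$$H(\theta)=F(\theta)-F(\theta^*),\qquad T(\theta)=\ip{\nabla L(\theta)}{\Delta}+\cG(B)-\cG(B^*).$$
Sparsity of $B^*$ gives
$$\lambda\|\Delta\|_{1,2}-2\lambda\sqrt{2s}\|\Delta\|\le\cG(B)-\cG(B^*)\le\lambda\|\Delta\|_{1,2}.$$
If $\cE\le k_2\rho$, then $2\lambda\sqrt{2s}\|\Delta\|\le\cE/8+16\epsilon$ by \eqref{basic}. Proposition \ref{prop:exp} then yields
\begin{equation}\label{land}
\cE/4-17\epsilon\le H\le2\cE+\epsilon,\qquad T\ge3\cE/4-17\epsilon.
\end{equation}

\emph{Step 1: the iterates stay near $\theta^*$.} Consider an iteration from $\theta$ to $\theta^+$, and let $J=Q+\cG$. The function $J$ is convex and $\nabla Q(\theta)=\nabla L(\theta)$. By Jensen's inequality, $F(\theta')-F(\theta)\le J(\theta')-J(\theta)$ for all $\theta'$.

The update of row $j$ minimizes
$$m_j(u)=\ip{g_j}{u-B_{j,:}}+\frac{w_j}2\|u-B_{j,:}\|^2+\lambda\|u\|-\lambda\|B_{j,:}\|.$$
This function majorizes the resulting change in $J$ and vanishes at $B_{j,:}$. Thus $d=J(\theta)-J(\theta^+)\ge0$ for either M-step. By convexity of $J$, we have $F\le F(\theta)$ on the whole segment from $\theta$ to $\theta^+$.

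The observed-data information is at most the complete-data information, so $\cI\le KN^2$. Condition \textbf{C2} therefore gives $\cE(\theta^{(0)}-\theta^*)\le Kk_1\rho$. If $k_1$ is small relative to $k_2$, then \eqref{land} shows that $H>H(\theta^{(0)})$ on $\{\cE=k_2\rho\}$. No segment can reach this set, so every iterate has $\cE<k_2\rho$. This is the capture property of majorization methods \citep{JF}.

\emph{Step 2: progress in one iteration.} Suppose $\cE=\cE(\theta-\theta^*)\ge34\epsilon$, so that $T\ge\cE/4$. We claim that
\begin{equation}\label{progress}
\E d\ge k\kappa\cE.
\end{equation}
For the exact M-step, compare $\theta^+$ with $\theta-h\Delta$, where $h\in[0,1]$. This gives
$$d\ge hT-h^2\|\Delta\|_n^2/4\ge h\cE/4-Kh^2\cE/\kappa.$$
Taking $h$ to be a small multiple of $\kappa$ proves the claim.

For the single sweep, $1\le w_j\le K$. Strong convexity of the $m_j$ gives $\|B^+-B\|^2\le2d$. Compare each row update with $B_{j,:}-hD_{j,:}$, and compare $\alpha^+$ with $\alpha-ha$. Summing the results gives
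\begin{equation}\label{sweep}
d\ge hT-Kh^2\|\Delta\|^2+hW,\qquad W=\sum_j\ip{g_j-\nabla_jQ(\theta)}{D_{j,:}}.
\end{equation}

Let $B^{[l]}$ be the matrix after $l$ row updates. Let $D^{[l]}$ be $D$ with those $l$ rows set to zero. The next row is uniform among the remaining $p-l$, and $\nabla_BQ$ does not depend on $\alpha$. Hence
\begin{align*}
|\E W|&=\Big|\sum_{l=0}^{p-1}\frac{\E\ip{\nabla_BQ(B^{[l]})-\nabla_BQ(B)}{D^{[l]}}}{p-l}\Big|\\
&\le\sum_{l=0}^{p-1}\frac{\E\big(\|B^{[l]}-B\|_n\|D^{[l]}\|_n\big)}{p-l}
\le K\sum_{l=0}^{p-1}\frac{\E\{N(B^+-B)N(D^{[l]})\}}{p-l}.
\end{align*}
Since $\|D^{[l]}\|_{1,2}^2\le\|D\|_{1,2}\|D^{[l]}\|_{1,2}$, we have $\E N(D^{[l]})^2\le(1-l/p)N(D)^2$. By monotonicity of $H$ and \eqref{land}, $\cE(\theta^+-\theta^*)\le11\cE$. Thus \eqref{basic} gives $N(B^+-B)^2\le2d+Kk_2\kappa\cE$.

Apply Cauchy--Schwarz and $\sum_{l<p}\{p(p-l)\}^{-1/2}\le2$. For small enough $k_2$,
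$$|\E W|\le K\sqrt{(\E d+k_2\kappa\cE)\cE/\kappa}\le\cE/8+K\E d/\kappa.$$
Now \eqref{sweep} yields $(1+Kh/\kappa)\E d\ge h\cE/8-Kh^2\cE/\kappa$. Taking $h$ to be a small multiple of $\kappa$ again proves \eqref{progress}.

\emph{Step 3: conclusion.} The sequence $V_t=\{H(\theta^{(t)})-69\epsilon\}_+$ is nonincreasing. If $V_t>0$, then $\cE>34\epsilon$ and $V_t\le2\cE$ by \eqref{land}. Hence \eqref{progress} gives $\E V_t\le(1-k\kappa)^tV_0$. Since $V_0\le1$ and $\epsilon\ge1/n$, we get $\Pr(V_t>\epsilon)\le ne^{-k\kappa t}$. When $V_t\le\epsilon$, that iterate and all later ones satisfy
$$\kappa\|\Delta\|^2\le\cE\le4(70+17)\epsilon<19^2s\lambda^2/\kappa.$$
This proves the theorem. \qed

\section{Consequences of separation}

Here the predictors and constants are as in \textbf{A4}, and sparsity is not used. By enlarging $G_1$, we may assume that the sets in \eqref{sep} partition $[M]$. We call these sets groups.

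We use two elementary facts. First, for each $T>0$ there is a $k_T>0$ such that the Hessian of one block of $A$ is at least $k_TI$ on sum-zero vectors whenever $\|\eta_m\|\le T$. This holds because all category probabilities are then bounded below. Second, if $u$ is an affine function of $X$ and $\|\beta\|\le b$, then Cauchy--Schwarz and Chebyshev's inequality give
\begin{equation}\label{trunc}
\E\big(\|u\|^21_{\|\beta^\top X\|>T}\big)\le K\E\|u\|^2/T.
\end{equation}

\begin{lemma}\label{lem:ball}
For all $\gamma',\omega>0$ there is a $t>0$ with the following property. Let $(\beta_m)_{m\in G}$ and $(\beta_m')_{m\in G}$ be sum-zero coefficient matrices of norm at most $b$, for any set $G$ of responses. If $\sum_m\|\beta_m-\beta_m'\|^2\ge\gamma'^2$, then with probability at least $1-\omega$ over $X$, the two product distributions are at total variation distance at least $t$.
\end{lemma}
\begin{proof}
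Let $W=\sum_m\|(\beta_m-\beta_m')^\top X\|^2$ and $w=\E W\ge\gamma'^2/\sigma^2$. As $W$ is a nonnegative Gaussian quadratic form, $\E e^{-uW}\le(1+2uw)^{-1/2}$. Taking $u=1/(2hw)$ gives $\Pr(W\le2hw)\le e\sqrt h$.

Let $W'$ be the part of $W$ coming from those $m$ with $\max(\|\beta_m^\top X\|,\|\beta_m'^\top X\|)>T=h^{-2}$. By \eqref{trunc}, $\Pr(W'>hw)\le Kh$. Outside these two events, the mean vectors are at squared distance at least $k_T^2hw$. Choose $h$ small and apply \eqref{aff}.
\end{proof}

Suppose two distributions $P_0,P_1$ are at total variation distance at least $t$. For an event $\Omega$ attaining this distance, the function
$$\frac{1_\Omega-P_0(\Omega)}{P_1(\Omega)-P_0(\Omega)}$$
is bounded by $1/t$, has mean one under $P_1$, and has mean zero under $P_0$. We call it a \emph{contrast} of $P_1$ against $P_0$. Multiplying such functions to eliminate components is a standard device in identifiability theory \citep[e.g.,][]{VS}. Let $t(x)$ be the smallest total variation distance, given $x$, between the distributions of two distinct true states on one group.

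\begin{lemma}\label{lem:score}
Let $a$ sum to zero, and let $v_1(x),\dots,v_R(x)\in\mathbb R^C$ be affine functions with sum-zero blocks. Put $\bar a_r=a_r-\sum_z\delta_z^*a_z$, $S_c=\bar a_Z+\ip{y-\mu_Z}{v_Z(X)}$ and $S=\E(S_c\mid X,y)$. Then
$$\E|S|\ge k\Big(\|a\|^2+\sum_r\E\|v_r(X)\|^2\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
Normalize the expression in parentheses to one. The Hessian bound and \eqref{trunc}, applied to each response with a large $T$, give $\E S_c^2\ge k$. Hoeffding's inequality and Gaussian moment bounds give $\E S_c^4\le K$. By H\"older's inequality, $\E|S_c|\ge k$.

Fix $x$ with $t=t(x)>0$, and write $\E_r$ for expectation given $x$ and state $r$. Let $\xi_{lr}$ be the contribution of group $l$ to $\ip{y-\mu_r}{v_r}$. Fix $l$ and $r$. Assign two of the other $2R-2$ groups to each state $z\ne r$. On a group $l'$ assigned to $z$, let $h_{l'}$ be a contrast of $r$ against $z$. Let $h_l$ be any function of group $l$, and put $h=h_l\prod_{l'\ne l}h_{l'}$.

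For $z\ne r$, every term of $\E_z\{h(\bar a_z+\sum_{l'}\xi_{l'z})\}$ factors over the groups. At least one of the two groups assigned to $z$ contributes a zero factor. Therefore
$$\E(hS\mid x)=\delta_r^*\Big[\E_r(h_l\xi_{lr})+\E_r(h_l)\Big\{\bar a_r+\sum_{l'\ne l}\E_r(h_{l'}\xi_{l'r})\Big\}\Big].$$
Taking $h_l=\operatorname{sgn}\xi_{lr}-\E_r\operatorname{sgn}\xi_{lr}$ gives $\delta_r^*\E_r|\xi_{lr}|\le2t^{2-2R}\E(|S|\mid x)$. Taking $h_l=1$ then gives $\delta_r^*|\bar a_r|\le Kt^{1-2R}\E(|S|\mid x)$. Thus, for any $t_0\in(0,1)$,
$$k\le\E|S_c|\le Kt_0^{1-2R}\E|S|+K\Pr\{t(X)<t_0\}^{1/2}.$$
By Lemma \ref{lem:ball}, a small constant $t_0$ makes the last term at most $k/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
Take $v_r(x)=D_r^\top x$ in Lemma \ref{lem:score}. Then $S$ is the observed-data score in direction $\Delta$, so $\cI(\Delta)=\E S^2\ge(\E|S|)^2\ge k\|\Delta\|^2$.
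\end{proof}

For $R=1$ we have $S=S_c$, so the same conclusion holds without separation. Next, let $\TV(\theta,\theta')$ be the total variation distance between the two distributions of $(X,y)$. The complete-data Kullback--Leibler divergence is at most $\sigma^2\|\theta-\theta'\|^2/4$, so $\TV(\theta,\theta')\le K\dist(\theta,\theta')$. The next lemma is a converse that is uniform in $M$ and $p$.

\begin{lemma}\label{lem:id}
For every $\omega>0$ there is an $\eta>0$ with the following property. If $\theta^*$ satisfies \textbf{A4}, every $\beta_{mr}$ in $\theta\in\Theta$ has norm at most $b$, and $\TV(\theta,\theta^*)\le\eta$, then $\dist(\theta,\theta^*)\le\omega$.
\end{lemma}
\begin{proof}
Call the states of $\theta$ fitted. Choose $t_0$ with $\Pr\{t(X)\ge t_0\}\ge3/4$. We will choose $t_1\le t_0/2$, and then $\eta<\nu t_1^{2R-1}/8$. On a set of $x$ of probability at least $1/2$, we have $t(x)\ge t_0$ and the two mixtures are within $4\eta$ in total variation. Fix such an $x$.

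Say that a fitted state is \emph{far} from true state $r$ on a group if their distributions on that group are at distance at least $t_1$. Suppose the $R$ fitted states could be assigned distinct groups on which they are far from $r$. Assign the other $R-1$ groups to the true states other than $r$. The product of the corresponding contrasts is bounded by $t_1^{1-2R}$. It has mean zero under $\theta$ and mean $\delta_r^*\ge\nu$ under $\theta^*$, which contradicts the choice of $\eta$.

By Hall's marriage theorem, there is thus a nonempty set $\mathcal Z_r$ of fitted states such that at most $|\mathcal Z_r|-1$ groups have any member of $\mathcal Z_r$ far from $r$. These sets are disjoint. Indeed, since $2(R-1)<2R-1$, a common member of $\mathcal Z_r$ and $\mathcal Z_{r'}$ would be at distance less than $t_1$ from both on some group. This contradicts $t(x)\ge2t_1$.

Each $\mathcal Z_r$ is therefore a singleton, and its member is far from $r$ on no group. We obtain a permutation that matches the full product distributions to within $2Rt_1$. One permutation works on a set of $x$ of probability at least $1/(2R!)$. Relabel so that it is the identity. By Lemma \ref{lem:ball}, each $\|B_r-B_r^*\|$ is as small as we wish when $t_1$ is small.

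At one such $x$, we have $\|\sum_r(\delta_r-\delta_r^*)f_r\|_1\le8\eta+4Rt_1$. Integrating a product of $R-1$ contrasts between true states gives $|\delta_r-\delta_r^*|\le t_0^{1-R}(8\eta+4Rt_1)$. Since $\delta_r^*\ge\nu$, this also makes $\|\alpha-\alpha^*\|$ as small as we wish.
\end{proof}

\section{Proof of Theorem \ref{thm:global}}

It suffices to find $\tilde\theta$ with $\dist(\tilde\theta,\theta^*)\le\omega$ for a small enough constant $\omega$. Keeping the $s$ largest rows of $\tilde B$ at most doubles the error. After relabeling, the error $\Delta$ then satisfies $\lambda\|\Delta\|_{1,2}\le\lambda\sqrt{3s}\|\Delta\|$, so \textbf{C2} holds. The algorithm commutes with relabeling, and Theorem \ref{thm:local} and Proposition \ref{prop:info} finish the proof.

\subsection{Part (i)}

We enumerate the possible labels of a subsample, following \citet{ABM}. We then select a candidate by the minimum distance method of \citet{Yatracos}. Choose $\eta$ so that $5\eta$ is admissible in Lemma \ref{lem:id}. For a large constant $K_0$, put
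$$n_0=\lceil K_0sn\lambda^2\rceil,\qquad n_1=\lceil2n_0/\nu\rceil,\qquad \lambda_1=\lambda\sqrt{n/n_0}.$$
The ratio $n_1/n$ is as small as we wish when $s\lambda^2$ is small. By Chernoff's bound, each state occurs at least $n_0$ times among the first $n_1$ observations, except with probability $Re^{-n_0/4}$.

For every subset of $n_0$ of these observations, minimize the convex criterion with $R=1$ and penalty $\lambda_1$. Project each coefficient block onto the ball of radius $b$. Given the labels, the first $n_0$ observations in state $r$ are an independent sample from that state. Since $n_0\lambda_1^2=n\lambda^2$ and $s\lambda_1^2\le1/K_0$, inequality \eqref{land} applies to this sample, except with probability $Ke^{-kn\lambda^2}$. By convexity, $H\le0$ on the segment from the truth to the minimizer. As in Step 1 above, the minimizer therefore satisfies \eqref{land}, and its error is at most $K/\sqrt{K_0}$.

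Form all $R$-tuples of these fits, with weights from a fixed fine grid. There are $N_0\le K2^{Rn_1}$ candidates. For large $K_0$, one of them, $\theta^\circ$, has $\TV(\theta^\circ,\theta^*)\le\eta$.

For each ordered pair of candidates, let $\Omega$ be the set of $(x,y)$ on which the first has the larger conditional probability. Select the candidate $\tilde\theta$ that minimizes
$$\max_\Omega\Big|\frac1{n-n_1}\sum_{i>n_1}\big\{1_\Omega(x_i,y_i)-\mathrm{Pr}_\theta(\Omega\mid x_i)\big\}\Big|.$$
By Hoeffding's inequality, all these averages are within $\eta$ of their means, except with probability $2N_0^3e^{-n\eta^2/4}\le Ke^{-kn}$. The criterion at $\theta^\circ$ is then at most $2\eta$. Hence $|\mathrm{Pr}_{\tilde\theta}(\Omega)-\mathrm{Pr}_{\theta^*}(\Omega)|\le3\eta$ for every $\Omega$. The set for the pair $(\tilde\theta,\theta^\circ)$ gives $\TV(\tilde\theta,\theta^\circ)\le4\eta$. Thus $\TV(\tilde\theta,\theta^*)\le5\eta$, and Lemma \ref{lem:id} applies. \qed

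\subsection{Part (ii)}

The responses in a set $J\subset[M]$ follow a model of the form \eqref{model}, with parameter $\theta_J^*$. We first fit all small submodels. The reduction of dimension through gradients of a polynomial fit is borrowed from \citet{DKKTZ}.

\begin{lemma}\label{lem:sub}
Fix $\omega'>0$. Under the sample size condition in (ii), there is a polynomial-time procedure with the following properties. With probability at least $1-K/n$, for every $J$ with $|J|\le M_0+1$, it either fails or returns a $\gamma/2$-separated $\theta$ with $\dist(\theta,\theta_J^*)\le\omega'$. On this event, it does not fail if $\theta_J^*$ is $\gamma$-separated.
\end{lemma}
\begin{proof}
Take $\eta$ from Lemma \ref{lem:id} with separation $\gamma/2$ and accuracy $\omega'$. Let $f(x)$ be the vector of true cell probabilities for the responses in $J$. It has bounded length. It is a function of $B^\top x$ with bounded first and second derivatives, where $B=B_J^*$ has bounded norm and at most $d_0=R\bar c(M_0+1)$ columns.

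\emph{Polynomial approximation.} Let $\Pi_q$ be the $L_2$ projection, under $N_p(0,\Sigma)$, onto polynomials of degree at most $q$. The Hermite decomposition $h=\sum_lh_l$ satisfies
\begin{equation}\label{hermite}
\E\|\Sigma^{1/2}\nabla h\|^2=\sum_ll\,\E h_l^2,\qquad \partial_u\Pi_qh=\Pi_{q-1}\partial_uh.
\end{equation}
Thus $\bar f=\Pi_qf$ satisfies $\|f-\bar f\|_{L_2}^2\le K/q$. It is a polynomial in $B^\top x$, because functions of $B^\top X$ are independent of the complementary Gaussian coordinates. Hence $\Psi=\sum_y\E(\nabla\bar f_y\nabla\bar f_y^\top)$ has rank at most $d_0$.

Suppose $\theta_J^*$ is $\gamma$-separated. Apply Lemma \ref{lem:score} with $a=0$ and the constant functions $v_r=B_r^\top u$. Then $\partial_uf_y=f_yS$, so $\|\partial_uf\|_{L_2}\ge k\|B^\top u\|$. Also $\|\nabla\partial_uf\|\le K\|B^\top u\|$ pointwise. By \eqref{hermite},
\begin{equation}\label{gop}
u^\top\Psi u=\|\Pi_{q-1}\partial_uf\|_{L_2}^2\ge(k-K/q)\|B^\top u\|^2.
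\end{equation}
The constants so far do not depend on $q$. Fix a constant $q$ for which $k-K/q\ge k/2$ and $\E\|f-\bar f\|_1\le\eta/16$.

\emph{Estimating the polynomial.} Choose a $\Sigma$-orthonormal basis of the column space of $B$. Its vectors are $s$-sparse and have $\ell_1$ norm at most $\sigma\sqrt s$. In the corresponding standard Gaussian coordinates, $\bar f_y$ has bounded coefficients, since its degree, number of variables and $L_2$ norm are bounded. Its monomial coefficients in $x$ therefore have $\ell_1$ norm at most $L_0=Ks^{q/2}$.

On the first half of the sample, regress each cell indicator on all monomials of degree at most $q$, subject to this $\ell_1$ bound. Solve these convex quadratic programs to a small constant accuracy $\iota$, and call the fit $\hat f$. Let $\hat\Psi$ be the average of $\sum_y\nabla\hat f_y\nabla\hat f_y^\top$ over the same half.

Let $\varpi$ be the largest deviation of a sample mean from its expectation, over all monomials of degree at most $2q$ multiplied by one or by a cell indicator. Over all $J$, there are at most $(pn)^K$ such variables. Each has $L_h$ norm at most $(Kh)^q$ for $h\ge2$. The Marcinkiewicz--Zygmund inequality bounds the $L_h$ norm of its deviation by $K\sqrt{h/n}\,(Kh)^q$. Taking $h=K\log(pn)$ gives
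$$\varpi\le K\{\log(pn)\}^{q+1/2}/\sqrt n$$
with probability at least $1-1/n$.

Since $\bar f$ is feasible and minimizes the population squared loss, $\|\hat f-\bar f\|_{L_2}^2\le K(L_0^2\varpi+\iota)$. Expanding $\hat\Psi$ in monomials and applying \eqref{hermite} to $\hat f-\bar f$ then gives
$$\|\hat\Psi-\Psi\|_{\rm op}\le KL_0^2\varpi+K\|\hat f-\bar f\|_{L_2}.$$
The sample size condition and the choice of $\iota$ make both errors smaller than any prescribed constant.

\emph{Searching a subspace.} Let $V$ be the span of the leading $\min(d_0,p)$ eigenvectors of $\hat\Psi$. For a unit vector $u\perp V$, Weyl's inequality gives $u^\top\Psi u\le2\|\hat\Psi-\Psi\|_{\rm op}$. If $\theta_J^*$ is $\gamma$-separated, \eqref{gop} shows that projecting the columns of $B$ onto $V$ changes $B$ by an arbitrarily small constant.

Take a fine net of the parameters with columns in $V$, $\delta_r\ge\nu$ and $\|\beta_{mr}\|\le b$. It has bounded size. Let $f_\theta$ be the cell probabilities under $\theta$, and let $\tilde f$ be $\hat f$ with its entries clipped to $[0,1]$. Then $\E\|\tilde f-f\|_1\le\eta/8$. Return any $\gamma/2$-separated net point $\theta$ for which the average of $\|f_\theta(x_i)-\tilde f(x_i)\|_1$ over the second half is at most $\eta/2$. Fail if there is none.

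By Hoeffding's inequality, all these averages, for all $J$, are within $\eta/8$ of their means, except with probability $K/n$. Any returned point then has $\TV(\theta,\theta_J^*)\le\eta$. Lemma \ref{lem:id}, with $\theta$ as the separated parameter, gives $\dist(\theta,\theta_J^*)\le\omega'$. If $\theta_J^*$ is $\gamma$-separated, the net point nearest to its projection is $\gamma/2$-separated and has $\E\|f_\theta-f\|_1\le\eta/8$, so it is accepted. There are at most $(M+1)^{M_0+1}$ sets $J$, and $M\le n$, so the total time is polynomial.
\end{proof}

Apply Lemma \ref{lem:sub} with a small $\omega'\le\gamma/8$. Select a nonempty $J_0$ with $|J_0|\le M_0$ such that the procedure succeeds on $J_0\cup\{m\}$ for every $m\in[M]$. The union of the sets in (ii) is one such choice. Success implies that each of these true submodels is $\gamma/4$-separated.

For each $m$, keep the $s$ largest rows of the returned estimate. Run the algorithm of Section \ref{sec:alg} on the responses in $J_0\cup\{m\}$ for $K\log n$ iterations, with penalty $\lambda'=K\sqrt{\log(pn)/n}$. Apply Theorem \ref{thm:local} and Proposition \ref{prop:info} with a union bound over all $\gamma/4$-separated submodels of size at most $M_0+1$. With probability at least $1-K/n$, all $M$ fits have error at most $K\sqrt s\,\lambda'$ up to relabeling.

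The true states differ by at least $\gamma/4$ on $J_0$. Matching the fitted coefficients on $J_0$ therefore gives all fits a common labeling. Take the coefficients of response $m$ from the $m$th fit, and take the weights from any fit. The resulting $\tilde\theta$ satisfies
$$\dist(\tilde\theta,\theta^*)\le K\sqrt{sM\log(pn)/n}\le\omega,$$
which completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}

We adapt the usual packing argument for group sparsity \citep{Lounici}. Let $\delta_r=1/R$, and let $o_m\in\mathbb R^{c_m}$ be a sum-zero unit vector. Set the first row of $\beta_{mr}$ to $2r\gamma o_m^\top$. Let $W\in\mathbb R^{(p-1)\times M}$ have norm at most one and at most $s-1$ nonzero rows. For $h\le\gamma/2$, set the remaining rows of $\beta_{m1}$ to $hW_{:,m}o_m^\top$, and set all other entries to zero.

The resulting $\theta_W$ satisfies \textbf{A1} and \textbf{A4}. A nontrivial relabeling costs at least $2\gamma$ in the first row, so $\dist(\theta_W,\theta_{W'})=h\|W-W'\|$. The Kullback--Leibler divergence between the complete samples is at most $n\sigma^2h^2$.

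A volume argument on $s-1$ fixed rows gives at least $2^{(s-1)M}\ge8$ matrices $W$ at mutual distance at least $1/2$. We also use Lemma 4.10 of \citet{Massart}: for $p'\ge4s'$, there are at least $\exp\{ks'\log(p'/s')\}$ binary vectors of length $p'$ and weight $s'$ at mutual Hamming distance greater than $s'/2$. If $p\ge4s$, take $p'=p-1$ and $s'=s-1$, normalize these vectors, and place them in one column of $W$. If $p<4s$, then $\log(ep/s)<M$ and the first family suffices.

The larger family $\mathcal N$ thus has $\log|\mathcal N|\ge ksn\lambda_0^2$. Take $h^2=\min\{\gamma^2/4,\ \log|\mathcal N|/(6n\sigma^2)\}$. By Fano's inequality, every test among these parameters has average error probability at least
$$1-\frac{n\sigma^2h^2+\log2}{\log|\mathcal N|}\ge\frac12.$$
An estimator with error less than $h/4$ identifies the parameter, and $h\ge k\min(1,\sqrt s\,\lambda_0)$. \qed

\begin{thebibliography}{99}\small
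\bibitem[Abramovich et al.(2021)]{AGL} Abramovich, F., Grinshtein, V., and Levy, T. (2021). Multiclass classification by sparse multinomial logistic regression. \emph{IEEE Trans. Inform. Theory}, 67.
\bibitem[Agarwal et al.(2012)]{ANW} Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. \emph{Ann. Statist.}, 40.
\bibitem[Ashtiani et al.(2018)]{ABM} Ashtiani, H., Ben-David, S., and Mehrabian, A. (2018). Sample-efficient learning of mixtures. \emph{AAAI}.
\bibitem[Balakrishnan et al.(2017)]{BWY} Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Ann. Statist.}, 45.
\bibitem[Bellec et al.(2018)]{BLT} Bellec, P. C., Lecu\'e, G., and Tsybakov, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. \emph{Ann. Statist.}, 46.
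\bibitem[Cai et al.(2019)]{CMZ} Cai, T. T., Ma, J., and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. \emph{Ann. Statist.}, 47.
\bibitem[Diakonikolas et al.(2021)]{DKKTZ} Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}.
\bibitem[Gordon et al.(2021)]{Gordon} Gordon, S. L., Mazaheri, B., Rabani, Y., and Schulman, L. J. (2021). Source identification for mixtures of product distributions. \emph{COLT}.
\bibitem[Jacobson and Fessler(2007)]{JF} Jacobson, M. W. and Fessler, J. A. (2007). An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. \emph{IEEE Trans. Image Process.}, 16.
\bibitem[Khalili et al.(2026)]{Khalili} Khalili, A., Liu, P., Nguyen, H., and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.
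\bibitem[Li et al.(2026)]{LZB} Li, M., Zhang, P., and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
\bibitem[Loh and Wainwright(2015)]{LW} Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.}, 16.
\bibitem[Lounici et al.(2011)]{Lounici} Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 39.
\bibitem[Massart(2007)]{Massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem[Maurer(2016)]{Maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{ALT}.
\bibitem[Molstad and Zhang(2022)]{MZ} Molstad, A. J. and Zhang, X. (2022). Conditional probability tensor decompositions for multivariate categorical response regression. arXiv:2206.10676.
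\bibitem[St\"adler et al.(2010)]{Stadler} St\"adler, N., B\"uhlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST}, 19.
\bibitem[Tahmasebi et al.(2018)]{TMM} Tahmasebi, B., Motahari, S. A., and Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.
\bibitem[Vandermeulen and Saitenmacher(2022)]{VS} Vandermeulen, R. A. and Saitenmacher, R. (2022). Generalized identifiability bounds for mixture models with grouped samples. arXiv:2207.11164.
\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang et al.(2024)]{WZM} Wang, N., Zhang, X., and Mai, Q. (2024). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. \emph{J. Mach. Learn. Res.}, 25(222).
\bibitem[Yatracos(1985)]{Yatracos} Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13.
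\bibitem[Yi and Caramanis(2015)]{YC} Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: A unified framework and statistical guarantees. \emph{NeurIPS}.
\end{thebibliography}
\end{document}
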